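\documentclass{amsart}
\usepackage{amssymb}
\newcommand\N{\mathbb N}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\F{\mathcal F}
\newcommand\pp{\mathbf P}
\newcommand\ee{\mathbf E}
\newcommand\car{\mathbf 1}
\newcommand\om{\omega}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title[An averaged backwards scheme]{An averaged backwards scheme for stochastic recursions on compact random sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $X\circ\theta=\varphi(X)$ on a Polish space, under a stationary ergodic input. Moyal solved it on a finite extension of the probability space when the limit set of the backwards scheme is finite and non-empty. We assume instead that $\varphi$ has a compact stable random set on which it is continuous in conditional probability given the past. A solution then exists on some extension. We give a necessary and sufficient condition for all the past-measurable solutions living on that compact set to be carried by one finite random set. We compute its cardinal, and obtain finite extensions from an averaged backwards scheme.

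We apply this to the single-server queue with impatient customers and integrable input, when patience times have a bounded conditional density and service times are i.i.d., non-lattice and independent of the rest of the input. A stationary workload exists on a finite extension. If moreover service and patience times are at least the inter-arrival times, it is unique and is defined on the original space, although the server never idles.
\end{abstract}
\maketitle

\noindent\textbf{Keywords:} Stochastic recursions, Stationary extensions, Backwards scheme, Synchronization, Queues with impatience.

\section{Introduction}

A system fed by a stationary input can often be described by a recursion $X_{n+1}=\varphi_n(X_n)$. To construct its steady state as a function of the input is to solve
\begin{equation}\label{eq:rec}
X\circ\theta=\varphi(X),
\end{equation}
where $\theta$ is the time shift. Loynes \cite{Loy} did so for monotone continuous maps, and Borovkov and Foss \cite{BF} for recursions having renovating events. In other cases the probability space may have to be enlarged. Finite extensions were built for loss systems by Flipo \cite{Fli} and Neveu \cite{Nev}, see also Lisek \cite{Lis}. Anantharam and Konstantopoulos \cite{AK} obtained extensions as weak limits, under tightness and continuity conditions.

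The main theorem of Moyal \cite{Moy} makes the finite construction general. Take a random set $G$ that is stable by $\varphi$. Let $H^n$ be the set of values at time $0$ of the trajectories started in $G$ at time $-n$, and let $H=\bigcap_nH^n$. If $H$ is finite and non-empty with positive probability, then \eqref{eq:rec} is solved on a finite extension. This hypothesis is checked in \cite{Moy} through monotonicity, exact coupling or a lattice structure. Accordingly, the queue with impatient customers is solved in \cite{MoyQ,Moy,MoyS} when renovation occurs, or when service and inter-arrival times lie in a common lattice.

We make no assumption on $H$. We ask that $G$ be compact, and that $\varphi$ be continuous on $G$ in conditional probability given the past. This allows discontinuities at unpredictable places, and it is automatic on a finite set. Under these assumptions Theorem \ref{thm:main} gives a solution on an extension. Its main content is a necessary and sufficient condition for all the past-measurable solutions on $G$ to live on one finite random set $K$: every infinite set of states must contain finitely many whose trajectories are separated at a zero rate, as measured by expected return times. The set $K$ then attracts in the Ces\`aro sense every trajectory started from a past-measurable point of $G$, and its cardinal is identified. Moyal's theorem is the case of a finite $G$ (Proposition \ref{pro:appli}). In Example 2 no set satisfies his hypothesis, while the existence statement still applies.

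The existence statement is a conditional form of the Krylov--Bogolyubov argument used in \cite{AK}. Finitely supported equilibria go back to Le Jan \cite{LJ} and to Ruelle and Wilkinson \cite{RW}, for smooth maps with negative Lyapunov exponents. For continuous maps and independent noise, they were later derived from various forms of local stability \cite{FGS,CGS,New}. Our criterion needs neither independence, nor pathwise continuity, nor contraction. It covers the mechanism found by Gorodetski and Kleptsyn \cite{GK} for i.i.d.\ double rotations of the circle: two points at distance $\eps$ need a time of order $1/\eps$ to separate, and $\int_0 d\eps/\eps$ diverges.

We use the same mechanism for the single-server queue with impatient customers (Theorem \ref{thm:queue}). There we assume that patience times have a bounded conditional density. Service times are either i.i.d., non-lattice and independent of the rest of the input, or dependent with a conditional density bounded below on an interval. We obtain a finite extension. When service and patience times are at least the inter-arrival times, we obtain a unique stationary workload, which is a function of the past input. This regime includes systems in which distinct trajectories never couple.

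Section \ref{sec:prelim} fixes the notation. Section \ref{sec:exist} proves existence, Section \ref{sec:main} contains the main theorem, and Section \ref{sec:queue} treats the queue.

\section{Preliminary}\label{sec:prelim}

Let $\theta$ be a bi-measurable, measure-preserving and ergodic bijection of a probability space $(\Omega,\F,\pp)$. Let $(E,d)$ be a complete separable metric space with Borel $\sigma$-field $\mathcal E$, and let $(\om,x)\mapsto\varphi_\om(x)\in E$ be measurable. Write
\[
\varphi^n_\om=\varphi_{\theta^{n-1}\om}\circ\dots\circ\varphi_\om,\qquad \Phi^n_\om=\varphi^n_{\theta^{-n}\om},\qquad \varphi^0_\om=\mathrm{id}.
\]

We fix a sub-$\sigma$-field $\F_0$, the \emph{past}. We require that $\F_n:=\theta^{-n}\F_0$ increase with $n$, that $\varphi$ be $\F_1\otimes\mathcal E$-measurable, and that $\pp$ have a regular conditional version $\pp_\om$ given $\F_0$, with expectation $\ee_\om$. The choice $\F_0=\F$, $\pp_\om=\delta_\om$ is always allowed. On a canonical space, the natural choice is the $\sigma$-field of the inputs before time $0$.

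A random variable (r.v.) or a random measure is \emph{adapted} if it is $\F_0$-measurable. A random set is adapted if its graph belongs to $\F_0\otimes\mathcal E$. A \emph{selection} of $G$ is an adapted r.v.\ $Z$ such that $Z\in G$ a.s.

A \emph{solution} is a random probability $\mu$ on $E$ such that $\varphi_\om\mu_\om=\mu_{\theta\om}$ a.s. Equivalently,
\[
\tilde\pp(d\om,dx)=\pp(d\om)\mu_\om(dx)\quad\text{is invariant under}\quad\tilde\theta(\om,x)=(\theta\om,\varphi_\om(x)).
\]
Then $\tilde X(\om,x)=x$ solves \eqref{eq:rec} on this extension. Conversely, if a r.v.\ solves \eqref{eq:rec} on any stationary extension, its conditional law given $\F$ is a solution. Solutions on the original space are those of the form $\delta_X$.

A \emph{finite invariant set} is an adapted random set $K$ of constant finite cardinal $c\ge1$ such that $\varphi_\om$ is a.s.\ a bijection from $K_\om$ onto $K_{\theta\om}$. The uniform law on $K$ is then an adapted solution. It defines the finite extension of \cite{Moy}:
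\begin{equation}\label{eq:ext}
\tilde\Omega=\{(\om,x):x\in K_\om\},\qquad \tilde\pp[B]=\frac1c\,\ee\sum_{x\in K}\car_B(\cdot,x).
\end{equation}

We use four standard facts. In the second and third, $E$ may be replaced by any Polish space.
\begin{itemize}
\item[(F1)] A r.v.\ $N\in[0,\infty]$ such that $N\circ\theta\le N$ a.s., or $N\circ\theta\ge N$ a.s., is a.s.\ constant.
\item[(F2)] If $f\ge0$ is $\F\otimes\mathcal E$-measurable, then $\bar f(\om,x)=\ee_\om[f(\cdot,x)]$ is $\F_0\otimes\mathcal E$-measurable. For adapted $\mu$ we have $\ee[\int f\,d\mu\mid\F_0]=\int\bar f\,d\mu$.
\item[(F3)] The projection on $\Omega$ of a set $B\in\F_0\otimes\mathcal E$ belongs to the completion of $\F_0$, and some adapted $Z$ satisfies $(\om,Z(\om))\in B$ a.s.\ on this projection \cite[Ch.~III]{CV}. In particular, a finite invariant set has an adapted enumeration. Also, if $G$ is adapted and non-empty, an $\F_0\otimes\mathcal E$-measurable property that holds a.s.\ at each selection holds a.s.\ at all points of $G$.
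\item[(F4)] Let $\mu^n$ be adapted random probabilities whose means $\ee\mu^n$ are tight. There are an adapted random probability $\mu$ and a subsequence along which $\limsup\ee\int u\,d\mu^n\le\ee\int u\,d\mu$, for all bounded $\F_0\otimes\mathcal E$-measurable $u$ that are upper semicontinuous in $x$. This is compactness for stable convergence, see \cite{JM} and \cite[Ch.~2]{HL}.
\end{itemize}

\section{An existence result}\label{sec:exist}

Our assumptions concern an adapted random set $G$. The conditions on $G_\om$ and $\pp_\om$ are required outside a negligible event of $\F_0$.
\begin{itemize}
\item[\textbf{(H1)}] $G_\om$ is compact and non-empty, and $\varphi_\om(G_\om)\subseteq G_{\theta\om}$ a.s.
\item[\textbf{(H2)}] For all $x\in G_\om$ and $\eps>0$, $\pp_\om[d(\varphi(y),\varphi(x))>\eps]\to0$ as $y\to x$ in $G_\om$.
\end{itemize}
Given a selection $Z$, the \emph{averaged backwards scheme} is
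\[
\mu^{Z,n}_\om=\frac1n\sum_{k=0}^{n-1}\delta_{\Phi^k_\om(Z(\theta^{-k}\om))}.
\]
It is adapted and carried by $G$. The sum telescopes, so that in total variation norm
\begin{equation}\label{eq:almost}
\|\varphi_\om\mu^{Z,n}_\om-\mu^{Z,n}_{\theta\om}\|\le2/n.
\end{equation}

\begin{proposition}\label{pro:exist}
Assume \emph{(H1)} and \emph{(H2)}. Let $Z_n$ be selections of $G$, and let $\mu^n=\mu^{Z_n,n}$. Every subsequence has a further subsequence along which, for some adapted solution $\mu$ carried by $G$,
\begin{equation}\label{eq:stable}
\ee\int u\,d\mu^n\longrightarrow\ee\int u\,d\mu
\end{equation}
for all bounded $\F_0\otimes\mathcal E$-measurable $u$ such that $u(\om,\cdot)$ is continuous on $G_\om$.
\end{proposition}

\begin{proof}
Fix $\eps>0$. For each $m\ge1$, some finite union of closed balls of radius $1/m$ contains $G$ with probability at least $1-\eps2^{-m}$. The intersection of these unions is compact, and contains $G$ with probability at least $1-\eps$. So the means $\ee\mu^n$ are tight, and (F4) provides a limit $\mu$.

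Taking $u=\car_G$ in (F4) shows that $\mu$ is carried by $G$. If $0\le u\le1$ is continuous on $G$, then $u\car_G$ and $(1-u)\car_G$ are upper semicontinuous. This gives \eqref{eq:stable}.

Let $A\in\F$, and let $g$ be bounded and Lipschitz on $E$. Set
\[
u(\om,x)=\ee_\om[\car_A\,g(\varphi(x))]-\pp_\om[\theta A]\,g(x).
\]
This function is continuous on $G_\om$ by (H2). By (F2) and stationarity, any adapted $\lambda$ satisfies
\[
\ee\int u\,d\lambda=\ee\Big[\car_A\Big(\int g\,d(\varphi\lambda)-\int g\,d(\lambda\circ\theta)\Big)\Big].
\]
For $\lambda=\mu^n$ this tends to $0$ by \eqref{eq:almost}. Hence it vanishes for $\lambda=\mu$. Letting $A$ vary, and $g$ range over a countable determining family, we get $\varphi\mu=\mu\circ\theta$ a.s.
\end{proof}

\section{Explicit construction}\label{sec:main}

We now determine when the extension is finite. For a finite set $S\subset E$ with at least two points, let
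\[
\sep_n(S)=\min\{d(\varphi^n(x),\varphi^n(y)):x,y\in S,\ x\ne y\}.
\]
Let $\tau^\delta_k(S)\in\N\cup\{\infty\}$ be the $k$-th index $n\ge1$ such that $\sep_n(S)>\delta$. We say that $S$ \emph{collapses at $\om$} if
\begin{equation}\label{eq:collapse}
\lim_{k\to\infty}\frac1k\,\ee_\om\big[\tau^\delta_k(S)\big]=\infty\qquad\text{for some }0<\delta<\sep_0(S).
\end{equation}
Singletons do not collapse. Since $\tau_k^\delta$ is non-decreasing in $\delta$, we may take $\delta$ rational. Condition \eqref{eq:collapse} holds as soon as one of the $\tau^\delta_k(S)$ has infinite conditional mean, even if all of them are a.s.\ finite.

\begin{lemma}\label{lem:kac}
Let $\mu$ be an adapted solution and let $N\ge2$. For almost every $\om$, $\mu_\om^{\otimes N}$-almost every $N$-tuple of distinct points forms a set that does not collapse at $\om$.
\end{lemma}

\begin{proof}
The probability $\hat\pp=\pp(d\om)\mu_\om^{\otimes N}(dx_1,\dots,dx_N)$ is invariant under the map that shifts $\om$ and applies $\varphi_\om$ to each $x_i$. On $A=\{\min_{i<j}d(x_i,x_j)>\delta\}$, the variable $\tau^\delta_k$ is the $k$-th return time to $A$. The induced map preserves the restriction of $\hat\pp$ to $A$, so Kac's formula gives $\int_A\tau_k^\delta\,d\hat\pp\le k$. By (F2) and Fatou's lemma,
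\[
\int_A\liminf_k\frac1k\,\ee_\om[\tau_k^\delta]\,d\hat\pp\le1.
\]
The integrand is therefore finite almost everywhere on $A$, for every rational $\delta>0$.
\end{proof}

In the next four lemmas, (H1) and (H2) are assumed. We consider two conditions.
\begin{itemize}
\item[\textbf{(a)}] On an event of positive probability, every infinite subset of $G_\om$ has a finite subset that collapses at $\om$.
\item[\textbf{(b)}] Every adapted solution carried by $G$ has a.s.\ a finite support.
\end{itemize}

\begin{lemma}\label{lem:finite}
Condition \emph{(a)} implies \emph{(b)}. Under \emph{(b)}, some finite invariant set $K\subseteq G$ carries all the adapted solutions carried by $G$.
\end{lemma}

\begin{proof}
Let $\mu$ be an adapted solution carried by $G$. Take $\om$ in the event of (a) such that $\mu_\om(G_\om)=1$ and the conclusion of Lemma \ref{lem:kac} holds for all $N$. Draw an i.i.d.\ sequence from $\mu_\om$. Almost surely, its range is a dense subset of $\supp\mu_\om$, no finite part of which collapses. This range is thus finite, and so is $\supp\mu_\om$.

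Whenever $\supp\mu_\om$ is finite, $\supp\mu_{\theta\om}=\varphi_\om(\supp\mu_\om)$. By (F1), the cardinal of $\supp\mu$ is a.s.\ constant, and (b) follows. The same argument shows that under (b) each such support is a finite invariant set.

The adapted solutions carried by $G$ form a non-empty class that is closed under countable convex combinations. Under (b) the cardinals of their supports are bounded, since otherwise some combination would have infinite support. Let $\mu$ have a support $K$ of maximal cardinal. For any $\mu'$ in the class, the support of $(\mu+\mu')/2$ contains $K$ and has no more points. So $\mu'$ is carried by $K$.
\end{proof}

For a finite invariant set $K$, write
\[
f(\om,x)=1\wedge d(x,K_\om),\qquad g_n(\om,x)=\frac1n\sum_{k=0}^{n-1}f(\theta^k\om,\varphi^k_\om(x)).
\]
We say that $K$ \emph{attracts} $G$ if $g_n(\cdot,Z)\to0$ a.s.\ for every selection $Z$ of $G$. The next proof combines the usual argument for semi-uniform ergodic theorems \cite{SS} with a martingale argument in the manner of Breiman \cite{Bre}.

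\begin{lemma}\label{lem:attract}
Under \emph{(b)}, the set $K$ of Lemma \ref{lem:finite} attracts $G$.
\end{lemma}

\begin{proof}
Let $m_n(\om)=\sup_{x\in G_\om}\bar g_n(\om,x)$, with the notation of (F2). By (F3), $m_n$ is measurable for the completion of $\F_0$, and some selection $Z_n$ achieves the supremum up to $1/n$. By stationarity,
\[
\ee[m_n]\le\frac1n+\ee[g_n(\cdot,Z_n)]=\frac1n+\ee\int f\,d\mu^{Z_n,n}.
\]
All the limits given by Proposition \ref{pro:exist} are carried by $K$. Hence $\ee[m_n]\to0$.

Fix $n$ and a selection $Z$, and let $B_j(\om)=g_n(\theta^{jn}\om,\varphi^{jn}_\om(Z(\om)))$. This r.v.\ lies in $[0,1]$ and is $\F_{(j+1)n}$-measurable. Since $\varphi^{jn}(Z)\circ\theta^{-jn}$ is a selection, (F2) gives $\ee[B_j\mid\F_{jn}]\le m_n\circ\theta^{jn}$. By the strong law for bounded martingale differences,
\[
\limsup_Ng_N(\cdot,Z)=\limsup_J\frac1J\sum_{j<J}B_j\le\lim_J\frac1J\sum_{j<J}m_n\circ\theta^{jn}\quad\text{a.s.}
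\]
By Birkhoff's theorem for $\theta^n$, the last limit exists and has mean $\ee[m_n]$. Now let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:converse}
Let $K\subseteq G$ be a finite invariant set of cardinal $c$ that attracts $G$. Then $K$ carries all the adapted solutions carried by $G$. Almost surely, $K_\om$ does not collapse at $\om$, while every finite subset of $G_\om$ with more than $c$ points does.
\end{lemma}

\begin{proof}
By (F2) and (F3), for almost every $\om$,
\begin{equation}\label{eq:allx}
\pp_\om[g_n(\cdot,x)\to0]=1\quad\text{for all }x\in G_\om.
\end{equation}
For an adapted solution carried by $G$, it follows that $\int f\,d\tilde\pp=\int g_n\,d\tilde\pp\to0$. So this solution is carried by $K$.

Let $S\subseteq G_\om$ be finite with more than $c$ points. At each time $n$, two of its trajectories share a nearest point in $K\circ\theta^n$. Hence
\[
\sep_n(S)\le2\max_{x\in S}d(\varphi^n(x),K\circ\theta^n).
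\]
By \eqref{eq:allx}, for each $\delta>0$ the set $\{n:\sep_n(S)>\delta\}$ has density zero $\pp_\om$-a.s. Thus $\tau^\delta_k(S)/k\to\infty$, and \eqref{eq:collapse} follows from Fatou's lemma. The assertion on $K_\om$ is Lemma \ref{lem:kac} for the uniform law on $K$.
\end{proof}

It remains to recover a finite invariant set from the scheme. Given a selection $Z$ and a deterministic sequence $n_j\to\infty$, let
\begin{equation}\label{eq:KZ}
K^Z_\om=\Big\{x\in E:\ \limsup_j\mu^{Z,n_j}_\om(B(x,\eps))>0\ \text{ for all }\eps>0\Big\},
\end{equation}
where $B(x,\eps)$ denotes the open ball.

\begin{lemma}\label{lem:scheme}
Assume \emph{(b)}, and let $Z$ be a selection. There are numbers $e_n\to0$ such that, whenever $\sum_je_{n_j}<\infty$, the set $K^Z$ is a finite invariant subset of $K$. It equals $K$ if the extension \eqref{eq:ext} is ergodic.
\end{lemma}

\begin{proof}
Write $\mu^n=\mu^{Z,n}$. By Lemma \ref{lem:attract}, $\ee\int f\,d\mu^n=\ee[g_n(\cdot,Z)]\to0$. Let $p_\om(y)$ be the point of $K_\om$ nearest to $y$, ties being broken by an adapted enumeration. Let $w^n_\om=p_\om\mu^n_\om$, which is a probability on $K_\om$.

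Fix $\eps>0$. Let $v(\om,y)$ be the value of $\pp_\om[d(\varphi(y),\varphi(x))>\eps]$ at $x=p_\om(y)$. Let $v_\rho(\om)$ be its supremum over the $y\in G_\om$ within distance $\rho\le1$ of $K_\om$. By (H2), $v_\rho\to0$ a.s.\ as $\rho\to0$. Since
\[
\ee\int v\,d\mu^n\le\ee[v_\rho]+\rho^{-1}\ee\int f\,d\mu^n,
\]
the left-hand side tends to $0$.

Suppose that the points of $K_{\theta\om}$ are more than $2\eps$ apart, and that $d(\varphi_\om(y),\varphi_\om(p_\om(y)))\le\eps$. Then $p_{\theta\om}(\varphi_\om(y))=\varphi_\om(p_\om(y))$. Using (F2) and letting $\eps\to0$, we see that the expected $\mu^n$-mass of the points $y$ where this equality fails tends to $0$. Together with \eqref{eq:almost}, this gives
\[
e_n:=\ee\int f\,d\mu^n+\ee\|\varphi w^n-w^n\circ\theta\|\longrightarrow0.
\]

If $\sum_je_{n_j}<\infty$, then $\int f\,d\mu^{n_j}$ and $\|\varphi w^{n_j}-w^{n_j}\circ\theta\|$ tend to $0$ a.s. The first convergence shows that
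\[
K^Z=\{x\in K:\ \limsup_jw^{n_j}(\{x\})>0\},
\]
which is adapted and non-empty. Since $\varphi$ is a bijection from $K$ onto $K\circ\theta$, the second shows that $\varphi(K^Z)=K^Z\circ\theta$. So $K^Z$ is a finite invariant set. Its graph is an invariant event of \eqref{eq:ext} with positive probability, which proves the last assertion.
\end{proof}

Proposition \ref{pro:exist} and Lemmas \ref{lem:finite}--\ref{lem:scheme} together give the main result.

\begin{theorem}\label{thm:main}
Assume \emph{(H1)} and \emph{(H2)}. Then there is an adapted solution carried by $G$. Moreover, conditions \emph{(a)} and \emph{(b)} are equivalent to each other and to
\begin{itemize}
\item[\textup{\textbf{(c)}}] some finite invariant set $K\subseteq G$ attracts $G$.
\end{itemize}
When these conditions hold:
\begin{enumerate}
\item $K$ is a.s.\ unique and carries every adapted solution carried by $G$. Equation \eqref{eq:rec} is solved on the finite extension \eqref{eq:ext}.
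\item The cardinal $c$ of $K$ is a.s.\ the largest cardinal of a finite subset of $G_\om$ that does not collapse at $\om$.
\item For every selection $Z$ and every sufficiently sparse sequence $(n_j)$, formula \eqref{eq:KZ} defines a finite invariant set $K^Z\subseteq K$. It equals $K$ if \eqref{eq:ext} is ergodic.
\end{enumerate}
\end{theorem}

Compactness was used only to obtain tightness. Suppose that $G$ is merely closed, and that the laws of $\varphi^n(Z)$ are tight for one selection $Z$. Then existence, Lemma \ref{lem:finite}, and Lemma \ref{lem:scheme} for this $Z$ remain valid. In the last proof, $\ee\int f\,d\mu^n\to0$ then follows directly from Proposition \ref{pro:exist}. On the other hand, (H2) cannot be dropped, see Example 3.

\subsection{Resolution on the original space}

The case $c=1$ of Theorem \ref{thm:main} reads as follows.

\begin{cor}\label{cor:one}
Assume \emph{(H1)} and \emph{(H2)}. Equation \eqref{eq:rec} has an adapted solution $X\in G$ on the original space such that $\{X\}$ attracts $G$ if and only if, with positive probability, every pair of distinct points of $G_\om$ collapses at $\om$. In that case $\delta_X$ is the only adapted solution carried by $G$, and $\mu^{Z,n}\to\delta_X$ weakly, in probability, for every selection $Z$.
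\end{cor}

\subsection{Applications}

\begin{proposition}\label{pro:appli}
\begin{enumerate}
\item[(i)] Let $G'$ be a random set with $\varphi(G')\subseteq G'\circ\theta$ a.s. Suppose that the random set $H=\bigcap_n\Phi^n(G'\circ\theta^{-n})$ is finite and non-empty with positive probability. Then \emph{(H1)}, \emph{(H2)} and \emph{(a)} hold with $\F_0=\F$ and $G=\bigcap_n\Phi^n(H\circ\theta^{-n})$, and $K=G$.
\item[(ii)] Two distinct points $x,y$ collapse at $\om$ if, with positive $\pp_\om$-probability, $1\wedge d(\varphi^n(x),\varphi^n(y))$ tends to $0$ in the Ces\`aro sense.
\item[(iii)] Assume \emph{(H1)}. Suppose that for some constants $\Lambda,\gamma>0$, outside a negligible event of $\F_0$,
\[
\pp_\om[d(\varphi(x),\varphi(y))>d(x,y)]\le\Lambda\,d(x,y)^\gamma\qquad\text{for all }x,y\in G_\om.
\]
Then \emph{(H2)} holds. Almost surely, two distinct points $x,y\in G_\om$ collapse at $\om$ whenever $\ee_\om[d(\varphi^m(x),\varphi^m(y))^{-\gamma}]=\infty$ for some $m\ge1$.
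\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $\varphi(H)\subseteq H\circ\theta$, so the sets $\Phi^n(H\circ\theta^{-n})$ decrease. By ergodicity, $H\circ\theta^{-n}$ is a.s.\ finite and non-empty for infinitely many $n$. The decreasing sequence is therefore eventually constant, finite and non-empty, and $\varphi(G)=G\circ\theta$. By (F1), $G$ is a finite invariant set. Conditions (H2) and (a) are trivial on a finite set.

(ii) On that event $\tau_k^\delta/k\to\infty$ for all $\delta>0$. Apply Fatou's lemma.

(iii) Condition (H2) is immediate. Let $Z,Z'$ be selections, and let $R_n=d(\varphi^n(Z),\varphi^n(Z'))$. By successive conditioning,
\[
\pp[R_m\ge R_{m+1}\ge\dots\ge R_{m+j}\mid\F_m]\ge\big((1-\Lambda R_m^\gamma)^+\big)^j.
\]
If this event occurs and $R_m\le\delta$, then $\tau^\delta_m>m+j$. Summing over $j\ge0$ gives
\[
R_m^{-\gamma}\le\delta^{-\gamma}+\Lambda\,\ee[\tau^\delta_m\mid\F_m].
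\]
Condition on $\F_0$ and use (F2) and (F3). Almost surely, for all distinct $x,y\in G_\om$, all $m$ and all rational $\delta>0$,
\[
\ee_\om[d(\varphi^m(x),\varphi^m(y))^{-\gamma}]\le\delta^{-\gamma}+\Lambda\,\ee_\om[\tau^\delta_m(\{x,y\})].
\]
If the left-hand side is infinite, then $\ee_\om[\tau^\delta_k]=\infty$ for all $k\ge m$.
\end{proof}

Case (i) is Theorem 1 of \cite{Moy}, with one adjustment. There the extension is built on $H$ itself, and we do have $K=H$ when $\varphi$ maps $H$ onto $H\circ\theta$. This surjectivity is asserted in Lemma 2 of the 2010 version of \cite{Moy}, but it can fail. Take a deterministic map with $u\mapsto v\mapsto v$, together with disjoint chains of every finite length leading to $u$. Then $H=\{u,v\}$ and $K=\{v\}$.

Case (ii) covers coupling and asymptotic contraction. Case (iii) needs neither. For instance, on $\R/\Z$ let $\varphi(x)=x+V\car_{[U,U+1/2)}(x)$, a variant of the model of \cite{GK}. Suppose that the conditional density of $(U,V)$ given the past is bounded above and below by positive constants. Then (iii) applies to every pair with $\gamma=m=1$. So Corollary \ref{cor:one} holds, with no independence assumption.

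\section{The queue with impatient customers}\label{sec:queue}

Customer $n$ has service time $\sigma_n\ge0$ and patience $D_n\ge0$, and the next customer arrives $\xi_n>0$ later. The input $(\xi_n,\sigma_n,D_n)_{n\in\Z}$ is stationary, ergodic and integrable. We work on its canonical space, let $\F_0$ be generated by the indices $n<0$, and omit the index $0$. With one FIFO server, the workload at arrivals is driven by
\[
\varphi(x)=\big[x+\sigma\car_{\{x\le D\}}-\xi\big]^+,\qquad x\in\R_+.
\]

As in \cite{MoyQ,Moy}, consider the adapted and a.s.\ finite r.v.
\[
Y=\Big[\sup_{i\ge1}\Big(\sigma_{-i}+D_{-i}-\sum_{j=1}^i\xi_{-j}\Big)\Big]^+.
\]
We have $Y\circ\theta=[Y\vee(\sigma+D)-\xi]^+$ and $\varphi(x)\le[x\vee(\sigma+D)-\xi]^+$. So $G=[0,Y]$ satisfies (H1). With $T_n=\xi_0+\dots+\xi_{n-1}$, induction gives
\begin{equation}\label{eq:absorb}
\varphi^n(x)\le(x-T_n)\vee(Y\circ\theta^n).
\end{equation}
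Thus every trajectory enters $G$, and every solution is carried by $G$.

\begin{proposition}\label{pro:queue}
If the conditional law of $D$ given $\F_0$ is a.s.\ diffuse, then \emph{(H2)} holds and an adapted solution exists. The same is true for the FIFO queue with any number $q$ of servers.
\end{proposition}

\begin{proof}
With $q$ servers, $\varphi(x)$ is the increasing rearrangement of $[x+\sigma\car_{\{x_1\le D\}}e_1-\xi(1,\dots,1)]^+$, see \cite{MoyS}. The ordered vectors of $[0,Y]^q$ form a set that satisfies (H1). The map $\varphi$ is continuous at $x$ unless $D=x_1$, which has $\pp_\om$-probability zero. So Theorem \ref{thm:main} applies.
\end{proof}

From now on there is one server. We first show that nothing is lost by considering only adapted solutions. The entropy argument is in the spirit of the invariance principle of Ledrappier \cite{Led} and Crauel \cite{Cra}.

\begin{lemma}\label{lem:adapted}
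Every solution is a.s.\ equal to an adapted one.
\end{lemma}

\begin{proof}
Realize the solution as the conditional law of $X_0$ given $\F$, where $(X_n)_{n\in\Z}$ obeys the recursion and is jointly stationary with the input. Let $I_n=\car_{\{X_n\le D_n\}}$ and $M=\inf_{n\le0}X_n$. By stationarity, $M$ is a.s.\ shift-invariant. Its conditional law given $\F$ is then invariant, hence constant. So $M$ is independent of $\F$.

We claim that
\begin{equation}\label{eq:lindley}
X_0=M+\sup_{n\ge0}S_n,\qquad\text{where }S_n=\sum_{k=1}^n(I_{-k}\sigma_{-k}-\xi_{-k}).
\end{equation}
Indeed $X_0\ge X_{-n}+S_n$, with equality if $X_{-n+1},\dots,X_0$ are positive. If some $X_{-n}$ vanishes, then $M=0$, and $X_0=S_n$ for the least such $n$. Otherwise $S_n=X_0-X_{-n}$ for all $n$. In both cases \eqref{eq:lindley} follows.

Put $\mathcal G_n=\F_n\vee\sigma(M)$ and $J_k=(I_{-k},\dots,I_{-1})$. Writing $\Ent$ for Shannon entropy, let
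\[
i_k=\Ent(J_k\mid\mathcal G_0)-\Ent(J_k\mid\mathcal G_1),\qquad h_k=\Ent(I_0\mid J_k,\mathcal G_1).
\]
By the chain rule, $i_k$ is non-negative and non-decreasing. By \eqref{eq:lindley}, $I_0$ is determined by $\mathcal G_1$ and $(I_n)_{n<0}$, so $h_k\to0$. Stationarity gives
\[
\Ent(J_{k+1}\mid\mathcal G_0)=\Ent(J_k,I_0\mid\mathcal G_1)=\Ent(J_k\mid\mathcal G_0)-i_k+h_k.
\]
Entropies are non-negative, so every $i_k$ is zero. Hence $(I_j)_{j<0}$ has the same conditional law given $\mathcal G_1$ as given $\mathcal G_0$.

By shifting, for each $n\ge0$ the sequence $(I_j)_{j<0}$ has the same conditional law given $\mathcal G_{n+1}$ as given $\mathcal G_n$. By martingale convergence and \eqref{eq:lindley}, the law of $X_0$ given $\F\vee\sigma(M)$ is $\mathcal G_0$-measurable. Integrating out the independent variable $M$ completes the proof.
\end{proof}

\subsection*{Non-lattice service times}

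A law on $\R_+$ is \emph{non-lattice} if it is carried by no set $\alpha\N$. Its support then generates a dense subgroup of $\R$. Let $\mathcal A$ be the $\sigma$-field generated by $(\xi_n,D_n)_{n\in\Z}$. We assume the following.
\begin{itemize}
\item[\textbf{(Q1)}] The conditional law of $D$ given $\F_0$ has a density bounded by an integrable r.v.\ $\Lambda$.
\item[\textbf{(Q2)}] For some constant $\eta>0$ and some law $\nu$, $\pp[\sigma\in\cdot\mid\mathcal A\vee\F_0]\ge\eta\nu$ a.s. Moreover, either (1) $\eta=1$ and $\nu$ is non-lattice, or (2) $\nu$ is uniform on an interval $[a,b]$ with $a<b$.
\end{itemize}
Case (1) is that of i.i.d.\ non-lattice service times independent of $\mathcal A$. Case (2) allows dependent service times.

As long as the server does not idle, the distance $R$ between two trajectories changes only when a customer is served in one and lost in the other. It then becomes $|R-\sigma|$. The next lemma concerns this reflected random walk. In case (1) its proof recovers the known form of the invariant law (Feller \cite[VI.11]{Fel}, Leguesdron \cite{Leg}).

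\begin{lemma}\label{lem:reflect}
Let $\eta,\nu$ be as in \emph{(Q2)}. Let $\beta$ be a finite measure on $(0,\infty)$, and let $\beta Q$ be the image of $\beta\otimes\nu$ under $(r,s)\mapsto|r-s|$. If $\beta\ge\eta\,\beta Q$ and $\int\beta(dr)/r<\infty$, then $\beta=0$.
\end{lemma}

\begin{proof}
The integrability condition gives $\beta([0,\eps])=o(\eps)$. We suppose that $\beta\neq0$ and contradict this.

\emph{Case} (1). Comparing masses gives $\beta=\beta Q$. Denote reflection through $0$ by a check. Symmetrizing this identity gives
\[
\beta+\check\beta=\beta*\check\nu+\check\beta*\nu.
\]
The measure $m=\sum_{k\ge0}\beta*\nu^{*k}$ lives on $(0,\infty)$, is uniformly bounded on unit intervals, and satisfies $m-m*\nu=\beta$. Therefore
\[
(m+\check m)*(\delta_0-\nu)*(\delta_0-\check\nu)=0.
\]
Let $g$ be the convolution of $m+\check m$ with a continuous function of compact support. The Choquet--Deny theorem \cite[XI.9]{Fel} states that a bounded continuous function fixed by convolution with a non-lattice law is constant. Hence $g-g*\nu$ is a constant $\kappa_0$. Then $g-g*\nu^{*k}=k\kappa_0$ for all $k$, so $\kappa_0=0$. By the same theorem, $g$ is constant.

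Thus $m$ is $\kappa$ times Lebesgue measure on $(0,\infty)$, for some $\kappa>0$. It follows that $\beta(dr)=\kappa\,\nu([r,\infty))\,dr$. This density has a positive limit at $0$, a contradiction.

\emph{Case} (2). The support of $\beta$ in $\R_+$ is stable under $r\mapsto|r-s|$ for all $s\in[a,b]$. Let $r_*$ be its least point, and suppose that $r_*>0$. If $r_*\ge a$, the step $s=r_*\wedge b$ yields a smaller point. If $r_*<a$, put $t=r_*\wedge(b-a)$. The steps $s=a+t$ and then $s=a$ yield the smaller point $r_*-t$.

So $r_*=0$, and the support contains $[a,b]$. In particular $\beta([a,b])>0$. For $\eps\le b-a$,
\[
\beta([0,\eps])\ge\eta\int_{[a,b]}\nu([r-\eps,r+\eps])\,\beta(dr)\ge\frac{\eta\,\beta([a,b])}{b-a}\,\eps,
\]
which is again a contradiction.
\end{proof}

We also need to know that a trajectory which never idles can come close to the patience threshold.

\begin{lemma}\label{lem:threshold}
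Let $\nu$ be non-lattice and let $r>0$. Almost surely, the following holds for every $z_0\ge0$. For some $m\ge0$, there is a set of $(s_0,\dots,s_{m-1})$ of positive $\nu^{\otimes m}$-measure on which the sequence
\[
z_{n+1}=z_n+s_n\car_{\{z_n\le D_n\}}-\xi_n
\]
satisfies $z_m<0$ or $|z_m-D_m|<r$.
\end{lemma}

\begin{proof}
Choose $h>0$ such that $3h(1+\ee[D]/2r)<\ee[\xi]$. There are two finite sums $u,v$ of points of $\supp\nu$ with $0<u-v<h$. Let $\Sigma$ be the finite set of their terms, and let $\Gamma$ be the set of finite sums of elements of $\Sigma$. It contains $kv+i(u-v)$ for $0\le i\le k$, and $ku\ge(k+1)v$ for large $k$. So $\Gamma$ meets every interval of length $h$ that lies far enough to the right.

It suffices to find one word with letters in $\Sigma$ for which the conclusion holds. Indeed, let $m$ be the first time at which it holds for that word. Then $z_n\neq D_n$ for all $n<m$, so the conclusion persists in a neighbourhood of the word.

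Suppose that there is no such word. Put $\Delta_n=T_n+D_n$, and let $B_n$ be the finite set of possible values of $T_n+z_n$. Then $B_n\subset[T_n,\infty)$, and $U_n=B_n+(-r,r)$ does not contain $\Delta_n$. The set $B_{n+1}$ is obtained by keeping each $t\in B_n$ with $t>\Delta_n$, and replacing every other $t$ by $t+\Sigma$. An interval $J\subseteq U_n$ lies on one side of $\Delta_n$. Accordingly, either $J\subseteq U_{n+1}$, or $J+s\subseteq U_{n+1}$ for all $s\in\Sigma$.

The greatest length $L_n$ of a component of $U_n$ is therefore non-decreasing. Moreover
\[
L_n\le2r+z_0+\max\Sigma+Y\circ\theta^n,
\]
and $\liminf_nY\circ\theta^n<\infty$ a.s. So $L_n$ increases to a finite limit $L$. Choose $n_0$, a component $J$ of $U_{n_0}$ of length $|J|>L-h$, and a point $t_0\in B_{n_0}\cap J$. For $n\ge n_0$, let $B'_n\subseteq B_n$ be the set of descendants of $t_0$. By induction, $J+t-t_0\subseteq U_n$ for all $t\in B'_n$.

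Suppose that $t,t'\in B'_n$ satisfy $|t-t'|<2r$. Since $|J|\ge2r$, the two translates of $J$ overlap. Hence $|J|+|t-t'|\le L$, and so $|t-t'|<h$. Consequently the $h$-neighbourhood of $B'_n\cap[T_n,\Delta_n]$ has Lebesgue measure at most $3h(1+D_n/2r)$.

On the other hand, a descendant $t$ is kept until the first $n$ such that $t\le\Delta_n$. At that time it belongs to $B'_n\cap[T_n,\Delta_n]$, and it is replaced by $t+\Sigma$. So every point of $t_0+\Gamma$ belongs to one of these sets, with $n<N$ if the point is less than $T_N$. By the property of $\Gamma$,
\[
T_N-O(1)\le3h\sum_{n<N}(1+D_n/2r).
\]
Dividing by $N$ and applying Birkhoff's theorem contradicts the choice of $h$.
\end{proof}

Call a solution \emph{non-idling} if $\tilde X+\sigma\car_{\{\tilde X\le D\}}\ge\xi$ holds $\tilde\pp$-a.s.

\begin{theorem}\label{thm:queue}
Assume \emph{(Q1)} and \emph{(Q2)}.
\begin{enumerate}
\item There is at most one non-idling solution, and it is defined on the original space.
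\item A stationary workload exists on a finite extension \eqref{eq:ext}. Every solution whose extension is ergodic is the uniform law on a finite invariant set.
\item If $\xi\le\sigma\wedge D$ a.s., then \eqref{eq:rec} has an adapted solution $W$ on the original space, and no other solution on any extension. For every $x\ge0$,
\[
\frac1n\sum_{k=0}^{n-1}1\wedge|\varphi^k(x)-W\circ\theta^k|\longrightarrow0\quad\text{a.s.}
\]
Moreover, $W$ is the limit in probability of any median of $\Phi^0(0),\dots,\Phi^{n-1}(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:adapted}, we may take all solutions to be adapted.

(1) Let $\mu$ be non-idling. Under $\hat\pp=\pp(d\om)\mu_\om(dx)\mu_\om(dy)$, the sequence $R_n=|\varphi^n(x)-\varphi^n(y)|$ is stationary. Let
\[
A=\{x\wedge y\le D<x\vee y\},\qquad\beta=\hat\pp[A\cap\{R_0\in\cdot\}].
\]
Then $\beta$ lives on $(0,\infty)$. By (F2) and (Q1), $\int\beta(dr)/r\le\ee[\Lambda]<\infty$.

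We have $R_1=R_0$ outside $A$, and $R_1=|R_0-\sigma|$ on $A$. Since $R_1$ and $R_0$ have the same law,
\[
\beta=\hat\pp[A\cap\{|R_0-\sigma|\in\cdot\}].
\]
As $\mu$ is adapted, $(x,y)$ is conditionally independent of the input given $\F_0$. Iterating (Q2), we see that the conditional law of $(\sigma_0,\dots,\sigma_{m-1})$ given $\mathcal A\vee\F_0$ and $(x,y)$ dominates $\eta^m\nu^{\otimes m}$. For $m=1$ this yields $\beta\ge\eta\,\beta Q$. By Lemma \ref{lem:reflect}, $\beta=0$.

So $\hat\pp$-a.s.\ the two trajectories serve the same customers, and $R_n=R_0$ for all $n$. Their midpoint $z_n$ then obeys the recursion of Lemma \ref{lem:threshold} with $s_n=\sigma_n$. It satisfies $z_n\ge0$ and $|z_n-D_n|\ge R_0/2$ for all $n$. By that lemma and the domination above, $\hat\pp[R_0\ge2r]=0$ for every $r>0$. Thus $\mu$ is a.s.\ a Dirac mass. The average of two non-idling solutions is non-idling, hence also a Dirac mass, which proves uniqueness.

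(2) Let $\mu$ be a solution. One exists by Proposition \ref{pro:queue}. If $\mu$ is non-idling, apply (1). Otherwise $\tilde\pp[\tilde X=0]>0$, so the mass $w$ of the largest atom of $\mu$ is positive with positive probability. Since $w\circ\theta\ge w$, (F1) shows that $w$ is a positive constant.

Let $K$ be the finite set of atoms of mass $w$. Then $\varphi$ maps $K$ into $K\circ\theta$. It does so injectively, since no atom has mass $2w$. By (F1), $K$ is a finite invariant set. If the extension defined by $\mu$ is ergodic, the graph of $K$ has full measure, and $\mu$ is uniform on $K$.

(3) Here $x+\sigma\car_{\{x\le D\}}\ge\xi$ for all $x\ge0$, so every solution is non-idling. By (1) and Proposition \ref{pro:queue} there is exactly one solution, $\delta_W$. Thus condition (b) of Theorem \ref{thm:main} holds, with $K=\{W\}$.

By \eqref{eq:absorb}, on $\{T_n\ge x\}$ the trajectory of $x$ coincides from time $n$ on with the shifted trajectory of the selection $\Phi^n(x)\wedge Y$. So the convergence follows from (c). The assertion on medians follows from Corollary \ref{cor:one} with $Z=0$.
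\end{proof}

Consider case (3) with i.i.d.\ diffuse service times independent of $\mathcal A$. Two trajectories started from distinct points then a.s.\ never meet, since their distance changes only by $R\mapsto|R-\sigma_n|$. Also $\varphi$ is a piecewise translation, so for $G=[0,Y]$ every $H^n$ contains an interval. We do not know whether $H$ is finite here. For double rotations, the analogous closed set is conjectured in \cite{GK} to be a Cantor set. The averaged scheme does not depend on the answer.

\medskip\noindent\textbf{Example 1} (an extension can be necessary).
Let $\xi=1$. Let the $\sigma_n$ be uniform on $[1.4,1.6]$ and the $D_n$ uniform on $[0,0.1]$, all independent. Then (Q1) and (Q2) hold, and $\{0,\sigma_{-1}-1\}$ is a finite invariant set. Since $Y\le0.7$, every stationary workload alternates between $0$ and $[0.4,0.7]$. As $\theta^2$ is ergodic, there is no solution on the original space.

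\medskip\noindent\textbf{Example 2} (lattice service times).
Let $\xi=\sqrt2$. Let the $\sigma_n$ be uniform on $\{2,3\}$ and the $D_n$ uniform on $[2,3]$, all independent. A solution exists by Proposition \ref{pro:queue}, and $\varphi(x)\equiv x-\sqrt2$ modulo $1$. Suppose that $K$ is a finite invariant set of cardinal $c$, even for $\F_0=\F$. Then $g=\exp(2i\pi\sum_{x\in K}x)$ satisfies
\[
g\circ\theta=e^{-2i\pi c\sqrt2}\,g,
\]
which is impossible for a Bernoulli shift. So the non-lattice assumption cannot be removed from Theorem \ref{thm:queue}. By Proposition \ref{pro:appli}(i), no random set satisfies the hypothesis of \cite[Theorem 1]{Moy} for this queue.

\medskip\noindent\textbf{Example 3} (no solution at all).
Let two types of customers alternate, with a uniformly random phase. For the first type, $(\xi,\sigma,D)=(s,1+s,1+s)$, where the $s$ are i.i.d.\ uniform on $(0,1)$. For the second type, $(\xi,\sigma,D)=(1,1,2)$. This input is bounded, stationary and ergodic.

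Between two successive customers of the first type, a workload $x\le1$ becomes $x+1$. A workload in $(1,1+s]$ is unchanged, and a workload $x>1+s$ moves into $(1,x-s]$. So after at most two rounds, the workload found by the first type exceeds $1$ and is non-increasing. The values of $s$ visit every subinterval of $(0,1)$ infinitely often, so this workload tends to $1$ without reaching it.

For a stationary workload, the event that customer $0$ is of the first type and finds a workload in $(1,1+\eps)$ would therefore have probability $1/2$ for every $\eps>0$. This is impossible. Hence (H1) alone does not give a solution, and a queue with impatient customers may have no stationary workload on any extension.

\begin{thebibliography}{99}
\bibitem{AK} V. Anantharam and T. Konstantopoulos, Stationary solutions of stochastic recursions describing discrete event systems, \emph{Stochastic Process. Appl.} 68 (1997), 181--194; correction, 80 (1999), 271--278.
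\bibitem{BF} A. A. Borovkov and S. G. Foss, Stochastically recursive sequences and their generalizations, \emph{Siberian Adv. Math.} 2 (1992), 16--81.
\bibitem{Bre} L. Breiman, The strong law of large numbers for a class of Markov chains, \emph{Ann. Math. Statist.} 31 (1960), 801--803.
\bibitem{CV} C. Castaing and M. Valadier, \emph{Convex Analysis and Measurable Multifunctions}, Lecture Notes in Math. 580, Springer, 1977.
\bibitem{CGS} M. Cranston, B. Gess and M. Scheutzow, Weak synchronization for isotropic flows, arXiv:1510.09096.
\bibitem{Cra} H. Crauel, Non-Markovian invariant measures are hyperbolic, \emph{Stochastic Process. Appl.} 45 (1993), 13--28.
\bibitem{Fel} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.
\bibitem{FGS} F. Flandoli, B. Gess and M. Scheutzow, Synchronization by noise, \emph{Probab. Theory Related Fields} 168 (2017), 511--556.
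\bibitem{Fli} D. Flipo, Steady state of loss systems, \emph{C. R. Acad. Sci. Paris S\'er. I} 297 (1983).
\bibitem{GK} A. Gorodetski and V. Kleptsyn, Synchronization properties of random piecewise isometries, \emph{Comm. Math. Phys.} 345 (2016); arXiv:1408.1140.
\bibitem{HL} E. H\"ausler and H. Luschgy, \emph{Stable Convergence and Stable Limit Theorems}, Springer, 2015.
\bibitem{JM} J. Jacod and J. M\'emin, Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e, \emph{S\'eminaire de Probabilit\'es XV}, Lecture Notes in Math. 850, Springer, 1981.
\bibitem{Led} F. Ledrappier, Positivity of the exponent for stationary sequences of matrices, in \emph{Lyapunov Exponents}, Lecture Notes in Math. 1186, Springer, 1986.
\bibitem{Leg} J.-P. Leguesdron, Marche al\'eatoire sur le semi-groupe des contractions de $\R^d$. Cas de la marche al\'eatoire sur $\R_+$ avec choc \'elastique en z\'ero, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 25 (1989), 483--502.
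\bibitem{LJ} Y. Le Jan, \'Equilibre statistique pour les produits de diff\'eomorphismes al\'eatoires ind\'ependants, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23 (1987), 111--120.
\bibitem{Lis} B. Lisek, A method for solving a class of recursive stochastic equations, \emph{Z. Wahrsch. Verw. Gebiete} 60 (1982), 151--161.
\bibitem{Loy} R. M. Loynes, The stability of a queue with non-independent inter-arrival and service times, \emph{Proc. Cambridge Philos. Soc.} 58 (1962), 497--520.
\bibitem{MoyQ} P. Moyal, The queue with impatience: construction of the stationary workload under FIFO, \emph{J. Appl. Probab.} 47 (2010), 498--512.
\bibitem{Moy} P. Moyal, A generalized backwards scheme for solving non monotonic stochastic recursions, arXiv:1009.1235 (2010); published in \emph{Ann. Appl. Probab.} 25 (2015). Numbering refers to the 2010 version.
\bibitem{MoyS} P. Moyal, Coupling in the queue with impatience: case of several servers, arXiv:1711.02931.
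\bibitem{Nev} J. Neveu, Construction de files d'attente stationnaires, in \emph{Modelling and Performance Evaluation Methodology}, Springer, 1984.
\bibitem{New} J. Newman, Synchronisation of almost all trajectories of a random dynamical system, arXiv:1511.08831.
\bibitem{RW} D. Ruelle and A. Wilkinson, Absolutely singular dynamical foliations, \emph{Comm. Math. Phys.} 219 (2001), 481--487.
\bibitem{SS} R. Sturman and J. Stark, Semi-uniform ergodic theorems and applications to forced systems, \emph{Nonlinearity} 13 (2000), 113--143.
\end{thebibliography}
\end{document}
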